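\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\protocol}{\textsc{Surety}\xspace}
\newcommand{\stake}{\textsc{Stake}\xspace}
\newcommand{\trap}{\textsc{Trap}\xspace}
\newcommand{\snare}{\textsc{Snare}\xspace}
\newcommand{\mypar}[1]{\paragraph{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{\protocol: The exact locked stake that deters any number of rational players from double spending bounded liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The exact locked stake against double spending}
\institute{}
\maketitle

\begin{abstract}
A partially synchronous blockchain with optimal fault tolerance can be forked once a third of its $n$ players collude. Naderi and Gramoli recently used stake to deter such coalitions, provided that $\lfloor n/3\rfloor+1$ players are honest and that attempts to partition the network rarely succeed.

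We remove both conditions. We keep their economic setting: stake stays locked and is lost on a proof of fraud, and each extra branch of a fork yields a bounded gain and a bounded bribe. For $t<n/3$ Byzantine players and \emph{any} number $k\le n-t$ of rational players, we give an explicit stake $s^*$ and a protocol, \protocol, in which no coalition can raise its total payoff, whatever the scheduler does (signatures are ideal). The stake $s^*$ can be large, but it is exactly optimal if players can hand their keys to the network adversary. No live protocol that mints no rewards and fines no honest player does better, however it pays betrayers. If instead partitions must be won afresh in each time slot by random isolation attacks, and uncut messages are timely, then a wait of logarithmically many slots makes any positive stake-to-liquidity ratio sufficient, again for every $k$.
\end{abstract}

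\section{Introduction}

Consensus among $n$ players in partial synchrony requires that fewer than $n/3$ of them be Byzantine~\cite{DLS88}. In a payment system it is optimistic to expect all the others to be honest, since a fork lets its authors spend the same coins several times. One therefore adds $k$ rational players to the $t$ Byzantine ones and asks for a $(k,t)$-robust equilibrium~\cite{ADH08}. Two questions follow. How large must the number $h=n-k-t$ of honest players be, and how much must each player stake?

For a single consensus instance, \trap~\cite{Trap} needs $h>n/2$. \snare~\cite{Snare} needs $h>4n/9$, or about $0.27n$ when $t<n/5$. For a whole blockchain, honest players can be dispensed with if the network is synchronous~\cite{ASS26}. In partial synchrony the best result we know is the \stake protocol of Naderi and Gramoli~\cite{Stake}, which needs $\lfloor n/3\rfloor+1$ honest players. Each player has a stake $s$ and a liquidity $\ell$, and their main theorem gives an $\epsilon$-$(k,t)$-robust equilibrium despite bribery when $s/\ell>p^2$. This rests on a hypothesis about the network: the adversary has $m$ isolation attempts per block index, each successful with probability $p$, and $mp<3/e$. Forks with three or more branches are absorbed into the error $\epsilon$, which is bounded in terms of $(mp)^3$.

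\mypar{Contributions}
We answer both questions for all $t<n/3$ and $k\le n-t$. As in~\cite{Stake}, the stake is locked and a proof of fraud suffices to take it. Each extra branch is worth at most $\ell$ to a player and finances at most $\beta$ in bribes; the two cases of~\cite{Stake} are $\beta=0$ and $\beta=t\ell$. We treat signatures as ideal and measure a coalition by its total payoff. We also allow $M\ge 0$ honest clients who follow the chain without voting. Put
\begin{equation}\label{eq:kappa}
\kappa(\zeta)=n-2t-\Big\lfloor\frac{t}{\zeta-1}\Big\rfloor,
\qquad
\zeta^*=\begin{cases}1+\lfloor t/(h-t)\rfloor&\text{if }h>t,\\ t+\max(1,M)&\text{if }h\le t,\end{cases}
\end{equation}
\begin{equation}\label{eq:sstar}
s^*=\max_{2\le\zeta\le\zeta^*}\;(\zeta-1)\Big(\ell+\frac{\beta}{\kappa(\zeta)}\Big),
\qquad\text{with }s^*=0\text{ if }\zeta^*=1 .
\end{equation}
\begin{enumerate}
\item \emph{No honest threshold and no isolation hypothesis.} If $s\ge s^*$, following our protocol \protocol is a $(k,t)$-robust equilibrium, with $\epsilon=0$, against every partially synchronous scheduler (Theorem~\ref{thm:worst}). For example, with $10\%$ Byzantine and only $16\%$ honest players, $s=8\ell/7$ suffices despite bribery.
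\item \emph{Any positive stake under random isolation.} Assume the hypothesis of~\cite{Stake}, in the precise form that cuts last one time slot and uncut messages arrive within the slot. If \protocol waits $R$ slots before finalizing, then $s/\ell\ge 6(t+1)\,0.61^R$ suffices despite bribery, for every $k$ and with $\epsilon=0$ (Theorem~\ref{thm:random} and Corollary~\ref{cor:random}). A logarithmic wait thus beats $p^2$ or any other ratio. The decay remains exponential without the condition $mp<3/e$, for every $p<1$.
\item \emph{Optimality.} Against an arbitrary scheduler to which players can hand their keys, no stake below $s^*$ works. This holds for every live protocol that mints no rewards and fines no honest player (Theorem~\ref{thm:lower}). In particular, rewards for betrayal, on which~\cite{Trap,Snare,Stake} rely, do not lower the threshold in this setting.
\end{enumerate}

\protocol is assembled from known parts, which Section~\ref{sec:solution} credits. The upper bounds weigh the loot of each fork against the number of rational players it convicts. The lower bound uses the fact that a blockchain is a repeated game. The adversary borrows the keys of the rational players and tests them on many harmless payments before it attacks at a random moment. A betrayer is then almost always found out before there is anything to report.

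Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the problem. Section~\ref{sec:solution} describes \protocol, Section~\ref{sec:results} states the three results and Section~\ref{sec:analysis} evaluates them. Section~\ref{sec:rw} covers related work and Section~\ref{sec:conclusion} discusses limitations. The proofs are in the appendices.

\section{Model}\label{sec:model}

There is a fixed set $N$ of $n>3t$ players, and there are $M\ge0$ honest clients ($M=0$ in~\cite{Stake}). A \emph{coalition} is a pair of disjoint sets $K,T\subseteq N$, of at most $k$ rational and at most $t$ Byzantine players. Clients and players outside the coalition follow the protocol, and we call them \emph{observers}. So even when $h=0$, rational players who stay out of a coalition are observers.

\mypar{Adversary}
The adversary runs $T$ and the network. It chooses a stabilization time GST, unknown to the protocol, before which it delays messages at will and after which delays are bounded. It reads all messages, can inject its own, sees what observers finalize, and chooses which payments honest parties are asked to make. It also has a private channel with $K$.

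\mypar{Cryptography}
Senders are identified by their keys only. Signatures are ideal: whoever holds a key can sign with it, and nobody else can. Strategies are otherwise unrestricted. In particular, a rational player may disclose its private state.

\mypar{Payments}
A \emph{holding} is the title of an account to one coin. It is created at genesis or by a \emph{payment}, a message in which the owner of an earlier holding signs it over to a new owner. Two payments \emph{conflict} if they are distinct and spend the same holding. A \emph{chain} is a finite sequence of payments; their grouping into blocks plays no role here. A chain is \emph{valid} if each payment spends a holding that was created earlier and is still unspent. Two chains are \emph{compatible} if one is a prefix of the other.

Observers \emph{finalize} valid chains, starting with the empty one. Each observer informs its own honest \emph{merchant}. The merchant trades any number of coins against goods at par, and delivers when that observer finalizes the payment.

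\mypar{Attack}
The number $\zeta\ge1$ of \emph{branches} of an execution is the largest number of pairwise incompatible chains finalized by observers. It refers to the whole infinite execution, so branches may split at different indices. For a set $\F$ of chains, let $c_\F(o)$ count the distinct payments in these chains that spend the holding $o$. The \emph{gain} of player $i$ is
\[
g_i(\F)=\sum_{o\text{ owned by }i}\max\{0,\,c_\F(o)-1\}.
\]
We write $g_i$ when $\F$ is the set of all finalized chains.

\mypar{Liquidity and bribes}
Each player starts with $\ell$ coins. In~\cite{Stake}, a $\zeta$-uple spending attack yields at most $\zeta-1$ times the liquidity. We assume this branch by branch:
\begin{equation}\label{eq:liq}
g_i(\F\cup\{C\})\le g_i(\F)+\ell\quad\text{for every set $\F\cup\{C\}$ of finalized chains.}
\end{equation}
A single valid chain gives no gain, and a finite set of finalized chains has at most $\zeta$ maximal elements. Hence $g_i\le(\zeta-1)\ell$.

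The adversary starts with $\beta$ coins, in the accounts of $T$ or elsewhere, whose gain it may pass on to $K$. Formally, it pays $K$ a \emph{bribe} $B$ with $0\le B\le(\zeta-1)\beta$.

\begin{remark}\label{rem:supply}
If players can pool coins or use further accounts, \eqref{eq:liq} may fail. Our upper bounds then apply with $(\ell,\beta)$ replaced by $(0,L)$, where $(\zeta-1)L$ bounds the whole loot, by counting all of the loot as a bribe. The total supply of coins is always a valid $L$. Indeed, the finalized payments of one coin form a tree whose leaves lie in pairwise incompatible chains, and the total gain on that coin is the number of leaves minus one.
\end{remark}

\mypar{Stake and utility}
Each player locks a stake $s\ge0$ and cannot withdraw it. A protocol specifies a \emph{settlement} $x_i\ge-s$ for each player, as a function of the transcript of network messages and their deliveries. The settlement expresses both fines and rewards. As in~\cite{Stake}, the coalition cannot block it. The payoff of $K$ in an execution is
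\[
u_K=B+\sum_{i\in K}(g_i+x_i).
\]
We write $U_K(\phi_K,\tau)$ for its expectation when $K$ plays $\phi_K$ and the adversary plays $\tau$.

\section{The Problem of Finding the Least Sufficient Stake}\label{sec:problem}

We first fix the class of protocols over which the stake is minimized. They may be randomized and may use any trusted setup. A party is \emph{cut off} if, from some time on, no message from or to it is delivered. It is \emph{correct} if it follows the protocol and is not cut off.

\begin{definition}[Admissible protocol]\label{def:adm}
A protocol is \emph{admissible} if the following properties hold with probability one.
\begin{itemize}
\item \textbf{Immunity.} Suppose that at least $n-t$ players are correct; any clients and merchants may be cut off. Then the chains finalized by correct parties are compatible. Moreover, suppose that a correct party starts to pay another one, from a holding that it has seen finalized and has not tried to spend. Then all correct players and clients eventually finalize the payment.
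\item \textbf{Fairness.} For every coalition, $x_i\ge0$ for each player $i$ outside it.
\item \textbf{No minting.} $\sum_{i\in N}x_i\le0$.
\end{itemize}
\end{definition}

This allows any scheme that pays betrayers out of slashed stake. In such a scheme, the intended answer of the rational players to an attack is to betray, and the following definition leaves room for that.

\begin{definition}[Robustness]\label{def:rob}
A protocol is \emph{$\epsilon$-$(k,t)$-robust} if, for every coalition $(K,T)$ and every adversary $\tau$, there is a strategy $\sigma_K$ under which almost surely no conflicting payments are finalized, and such that
\[
U_K(\phi_K,\tau)\le U_K(\sigma_K,\tau)+\epsilon\qquad\text{for all strategies }\phi_K .
\]
It is \emph{exactly $(k,t)$-robust} if this holds with $\epsilon=0$ and with $\sigma_K$ the strategy of following the protocol.
\end{definition}

Our upper bounds establish the stronger notion and our lower bound refutes the weaker one. The analysis in~\cite{Stake} gives all rational colluders the same payoff, and in that case comparing totals amounts to comparing individual payoffs.

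\section{\protocol: A Solution for Any Number of Rational Players}\label{sec:solution}

\protocol runs on top of any partially synchronous replication protocol for $n>3t$, such as PBFT~\cite{CL02}. We use its standard guarantee. If at most $t$ players are faulty, then the logs of the others are compatible, and every transaction sent to all of them eventually appears in all their logs. Whatever the number of faults, a player that follows the protocol only appends to its log.

The protocol has a parameter $R\ge0$. If $R\ge1$, time is divided into common \emph{slots}, one per block interval. If $R=0$, no slots are needed.

\begin{enumerate}
\item \textbf{Order.} An owner signs at most one payment per holding and sends it to all players. A player derives its chain from its log by dropping, in order, every entry that would make the chain invalid.
\item \textbf{Vote.} A player signs and broadcasts a vote for every prefix of its chain. A \emph{certificate} is a valid chain together with votes for it from $n-t$ players.
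\item \textbf{Relay.} An observer broadcasts each certificate as soon as it obtains it. If it holds certificates for two incompatible chains, it \emph{freezes}: it keeps relaying but never finalizes again.
\item \textbf{Finalize.} If $R=0$, an observer that is not frozen finalizes a chain on obtaining a certificate for it. If $R\ge1$, let $r$ be the first slot at whose beginning it holds such a certificate. It finalizes the chain at the end of slot $r+R-1$, unless it has frozen by then. We call $r$ the \emph{start} of this finalization.
\item \textbf{Slash.} Player $i$ is \emph{convicted} if the certificates sent on the network contain votes of $i$ for incompatible chains, or conflicting payments of $i$. Then $x_i=-s$. Otherwise $x_i=0$.
\end{enumerate}

The vote on top of a black-box protocol comes from ABC~\cite{ABC} and, for chains, from Neu et al.~\cite{NSYT24}. Relaying, waiting and freezing form the gadget of Sridhar, Zindros and Tse~\cite{SZT23}. Our proofs use only convictions that follow from certificates held by observers, and these reach every observer after GST.

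\begin{theorem}\label{thm:adm}
For every $R\ge0$, \protocol is admissible.
\end{theorem}

The proof is in Appendix~\ref{app:adm}.

\section{Deterring $\zeta$-uple Spending Attacks}\label{sec:results}

All statements in this section are in the model of Section~\ref{sec:model}, with $n>3t$ and $0\le k\le n-t$.

\subsection{Why a wide fork is expensive}

A fork with more branches convicts more players. The count is the one behind the branch bound of ZLB~\cite{ZLB}. We apply it to the convicted players, and to chains of different lengths.

\begin{lemma}\label{lem:count}
In \protocol, if observers hold certificates for $z\ge2$ pairwise incompatible chains, then at least $\kappa(z)\ge n-3t$ members of $K$ are convicted. Moreover, every execution has at most $\zeta^*$ branches.
\end{lemma}

\subsection{Attacks with an arbitrary scheduler}

Byzantine players do not mind being slashed, so only the stake of $K$ can deter an attack. Each convicted rational player must cover its own gain and a share of the bribe. This leads to~\eqref{eq:sstar}.

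\begin{theorem}\label{thm:worst}
If $s\ge s^*$, then \protocol is exactly $(k,t)$-robust for every $R\ge0$. In fact $u_K\le0$ in every execution, and if $s>s^*$ then $u_K<0$ in every execution with a fork. If $\beta=0$, then also $g_i+x_i\le0$ for each $i\in K$.
\end{theorem}

Appendix~\ref{app:worst} proves Lemma~\ref{lem:count} and Theorem~\ref{thm:worst}.

\subsection{Attacks with random isolation}

In~\cite{Stake} the honest players lie on a disk and an isolation attack cuts one radius. The number $X$ of successful cuts at a block index is binomial with parameters $m$ and $p$, which leaves at most $\max(1,X)$ sectors. Two points are left informal there, and we make them explicit. First, cuts expire; otherwise the adversary could collect them over many indices before attacking. Second, messages within a sector are timely; otherwise a failed cut would cost the adversary nothing.

\begin{definition}[Random isolation]\label{def:iso}
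Let $0\le\gamma<1$ and $\nu\ge0$. The network has \emph{$(\gamma,\nu)$-isolation} if in each slot $r$ the adversary divides the observers into at most $Z_r\ge1$ sectors of its choice, subject to two rules.
\begin{itemize}
\item Every message sent before slot $r$ between two observers that share a sector in slot $r$ has arrived by the end of that slot.
\item Conditionally on the whole execution before slot $r$, we have $\Prob(Z_r\ge2)\le\gamma$ and $\E\big[Z_r\ind{Z_r\ge2}\big]\le\nu$.
\end{itemize}
\end{definition}

The coalition may watch the outcome of every cut and retry for free in every slot. Each member may also wait to see a fork succeed before it signs anything incriminating.

\begin{theorem}\label{thm:random}
Suppose that the network has $(\gamma,\nu)$-isolation and that $R\ge1$. For every $k\le n-t$ and every $M$, \protocol is exactly $(k,t)$-robust if
\[
s\ \ge\ \theta_R\Big(\ell+\frac{\beta}{n-3t}\Big),\qquad\text{where}\quad\theta_R=\frac{\nu\,\gamma^{R-1}}{1-\gamma}.
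\]
\end{theorem}

\begin{corollary}\label{cor:random}
Let $Z_r=\max(1,X_r)$, where $X_r$ is binomial with parameters $m$ and $p<1$ and is independent of the past. Let $\ell>0$ and $\beta\le t\ell$. For every $0<\eta\le1$ there is $R=O_{m,p}(1+\log(n/\eta))$ such that \protocol is exactly $(n-t,t)$-robust with $s/\ell=\eta$. If $mp<3/e$, it suffices that $s/\ell\ge6(t+1)\,0.61^R$, and when $\beta=0$ that $s/\ell\ge6\cdot0.61^R$.
\end{corollary}

Both are proved in Appendix~\ref{app:random}.

\subsection{Why rewarding betrayal does not lower the stake}

We return to the arbitrary scheduler. \protocol makes no use of the Byzantine stake. One might hope to go below $s^*$ by offering that stake to betrayers. A setup could even give each player a decoy key, so that a player who pretends to sell its key can trap the buyer. The next theorem rules out all such designs.

\begin{theorem}\label{thm:lower}
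If $s<s^*$ and $\epsilon<s^*-s$, then no admissible protocol is $\epsilon$-$(k,t)$-robust against an arbitrary partially synchronous scheduler.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With Theorems~\ref{thm:adm} and~\ref{thm:worst}, it shows that an admissible $0$-$(k,t)$-robust protocol exists if and only if $s\ge s^*$.

\section{Analysis}\label{sec:analysis}

\subsection{How much stake an arbitrary scheduler requires}

Only the plain double spend and the widest possible fork matter, as Appendix~\ref{app:closed} shows.

\begin{proposition}\label{prop:closed}
If $\zeta^*\ge2$, the maximum in~\eqref{eq:sstar} is attained at $\zeta=2$ or at $\zeta=\zeta^*$.
\end{proposition}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{7pt}
\caption{The optimal ratio $s^*/\ell$ against an arbitrary scheduler, for $n=10^6$. The last row assumes $M=0$; the others hold for every $M$.}\label{tab:worst}
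\begin{tabular}{rrrrr}
\toprule
$t$ & $h$ & $\zeta^*$ & no bribery ($\beta=0$) & bribery ($\beta=t\ell$)\\
\midrule
$100\,000$ & $160\,000$ & $2$ & $1$ & $8/7$\\
$200\,000$ & $310\,000$ & $2$ & $1$ & $3/2$\\
$200\,000$ & $250\,000$ & $5$ & $4$ & $60/11$\\
$333\,333$ & $500\,000$ & $2$ & $1$ & $t+1$\\
$333\,333$ & $333\,334$ & $t+1$ & $t$ & $2t$\\
$333\,333$ & $0$ & $t+1$ & $t$ & $2t$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:worst} lists some values. No stake is needed when $h>2t$. For fixed $\delta>0$ and $\beta\le t\ell$, the ratio $s^*/\ell$ is bounded independently of $n$ when $h\ge(1+\delta)t$ and $n\ge(3+\delta)t$ with $t\ge1$. At the extreme point $n=3t+1$, $h=t+1$ of~\cite{Stake}, it is linear in $n$. So in our model, some hypothesis on the network is indispensable for the small ratios reported there.

The value $h=t+1$ has a precise meaning. Without clients, the stake that suffices for $h=t+1$ also suffices for $h=0$. With clients, and $\ell+\beta>0$, the threshold $s^*$ is bounded in $M$ if and only if $h\ge t+1$.

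\subsection{Comparison under random isolation}

Take $n=10^6$, $t=333\,333$ and $p=0.1$. With $\lfloor n/3\rfloor+1$ honest players, \cite{Stake} reports the ratios $5\cdot10^{-3}$ without bribery and $10^{-2}$ with bribery. For $m=3$ we have $\gamma=0.028$ and $\nu=0.057$. Without bribery, Theorem~\ref{thm:random} gives $1.7\cdot10^{-3}$ for $R=2$. With bribery, it gives $3.4\cdot10^{-4}$ for $R=6$ and $2.1\cdot10^{-10}$ for $R=10$. These values hold for any number of honest players and with $\epsilon=0$. The wait delays finality but does not hold up the ordering of later payments.

\section{Related Work}\label{sec:rw}

\stake~\cite{Stake} is the closest work, and we take from it the stake-to-liquidity setting and the isolation hypothesis. Its Theorems~3 and~4 are the results that we improve. Its mechanism descends from the baiting strategy of \trap~\cite{Trap}, which \snare~\cite{Snare} extends to larger coalitions. These analyses obtain small deposits from betrayers who act under their own keys and can report a fork in time. Theorem~\ref{thm:lower} allows keys to be lent in a repeated game, so it concerns a larger strategy space. \snare also has an impossibility result, which covers only protocols without baiting.

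Weaknesses of baiting have been noticed before. Srivastava and Gujar~\cite{SG24} exhibit a second, insecure equilibrium of \trap. Kelkar et al.~\cite{Omerta} defeat whistleblowing with retaliation contracts. In Zhang et al.~\cite{ZBMEF23}, rational nodes place their power under the orders of a briber. Our lower bound needs no retaliation against betrayers and matches an upper bound exactly. It combines the partition argument of Dwork, Lynch and Stockmeyer~\cite{DLS88} with the classical cut-and-choose idea.

ZLB~\cite{ZLB} bounds the number of branches and reimburses victims for coalitions below $5n/9$. It also trades deposit against finalization depth when attacks succeed independently at each block. Theorem~\ref{thm:random} builds on that idea, and turns it into an equilibrium for adaptive coalitions of any size.

Under synchrony, CoBRA~\cite{Cobra} and VIPER~\cite{Viper} cap the value finalized per time window, and VIPER accounts for forks with several branches. Avarikioti, Sofikitis and Stefo~\cite{ASS26} use the freezing gadget~\cite{SZT23} to do without honest validators, assuming synchrony and one honest full node. They also note that conflicting certificates cost at least one rational validator its stake. Theorem~\ref{thm:worst} needs no bound on delays before GST.

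In partial synchrony, slashing fails if attackers can withdraw their stake in time~\cite{BLR24,Cobra}, and deterrence fails if their liquidity is unbounded~\cite{Cobra}. Slashing also fails if attackers can censor it~\cite{CL26}. These results explain the economic assumptions that we share with~\cite{Stake}.

\section{Discussion and Conclusion}\label{sec:conclusion}

With locked stake and bounded liquidity, deterring double spending in partial synchrony requires no minimum number of honest players. Their number only determines the price, which in our model is exactly $s^*$. Under random isolation, waiting makes that price as small as desired.

Our payoffs count only money. A coalition that merely stalls the chain gains nothing and loses nothing. If players also value a safe and live chain, following the protocol remains optimal, since it secures that value. Off the equilibrium path \protocol freezes, whereas \stake goes on to select one branch; we do not address recovery. We also leave open whether betrayal rewards can beat $s^*$ when identities cannot be lent.

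\begin{thebibliography}{99}

\bibitem{ADH08} Abraham, I., Dolev, D., Halpern, J.Y.: Lower bounds on implementing robust and resilient mediators. In: TCC (2008)

\bibitem{Viper} Avarikioti, Z., Blum, C., Mader, D., Neiheiser, R., Stefo, C.: VIPER: Scalable volume tracking for economic safety and accountability. arXiv:2612.33652 (2026)

\bibitem{Cobra} Avarikioti, Z., Kokoris Kogias, E., Neiheiser, R., Stefo, C.: CoBRA: A universal strategyproof confirmation protocol for quorum-based proof-of-stake blockchains. arXiv:2503.16783 (2025)

\bibitem{ASS26} Avarikioti, Z., Sofikitis, O., Stefo, C.: Playing the SMR game with existential honesty. arXiv:2611.24586 (2026)

\bibitem{BLR24} Budish, E., Lewis-Pye, A., Roughgarden, T.: The economic limits of permissionless consensus. arXiv:2405.09173 (2024)

\bibitem{CL02} Castro, M., Liskov, B.: Practical Byzantine fault tolerance and proactive recovery. ACM Trans. Comput. Syst. 20(4) (2002)

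\bibitem{CL26} Chung, H., Liu-Zhang, C.D.: Too late to slash: Coordinating a risk-free equivocation attack. arXiv:2609.30509 (2026)

\bibitem{ABC} Civit, P., Gilbert, S., Gramoli, V., Guerraoui, R., Komatovic, J.: As easy as ABC: Optimal (A)ccountable (B)yzantine (C)onsensus is easy! J. Parallel Distrib. Comput. 181 (2023)

\bibitem{DLS88} Dwork, C., Lynch, N., Stockmeyer, L.: Consensus in the presence of partial synchrony. J. ACM 35(2) (1988)

\bibitem{Omerta} Kelkar, M., Ganesh, A., Partap, A., Bonneau, J., Weinberg, S.M.: Breaking Omert\`a: On threshold cryptography, smart collusion, and whistleblowing. In: ACM CCS (2025)

\bibitem{Stake} Naderi, Z., Gramoli, V.: STAKE: Preventing a colluding majority from double spending. arXiv:2610.01169 (2026)

\bibitem{NSYT24} Neu, J., Sridhar, S., Yang, L., Tse, D.: Optimal flexible consensus and its application to Ethereum. arXiv:2308.05096 (2023)

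\bibitem{Trap} Ranchal-Pedrosa, A., Gramoli, V.: TRAP: The bait of rational players to solve Byzantine consensus. arXiv:2105.04357 (2021)

\bibitem{ZLB} Ranchal-Pedrosa, A., Gramoli, V.: ZLB, a blockchain tolerating colluding majorities. arXiv:2305.02498 (2023); see also arXiv:2007.10541

\bibitem{Snare} Ranchal-Pedrosa, A., Marsh, B.: SNARE: A TRAP for rational players to solve Byzantine consensus in the $5f+1$ model. arXiv:2603.23458 (2026)

\bibitem{SZT23} Sridhar, S., Zindros, D., Tse, D.: Better safe than sorry: Recovering after adversarial majority. arXiv:2310.06338 (2023)

\bibitem{SG24} Srivastava, V., Gujar, S.: Towards rational consensus in honest majority. arXiv:2405.07557 (2024)

\bibitem{ZBMEF23} Zhang, H., Bastankhah, M., Merino, L.H., Estrada-Gali\~nanes, V., Ford, B.: Breaking blockchain rationality with out-of-band collusion. arXiv:2305.00554 (2023)

\end{thebibliography}

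\appendix

\section{Proof of Theorem~\ref{thm:adm}}\label{app:adm}

No settlement is positive, so nothing is minted. A player that follows the protocol votes only for prefixes of one growing chain, and signs at most one payment per holding. It is never convicted, which gives fairness.

For immunity, suppose that at least $n-t$ players are correct. Their logs are compatible, and so are their chains. Since $n-t>t$, every certificate contains a vote of a correct player. Hence all certified chains are compatible, and no correct party freezes.

Consider a payment as in Definition~\ref{def:adm}. It eventually appears in the log of every correct player. It appears after the creation of its holding, which was finalized before the payment was signed. No other payment spends that holding, so the payment is kept in the chain. All correct players then vote for the prefix that ends with it. Every correct player and client obtains a certificate for this prefix and finalizes it after the wait. \qed

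\section{Proofs of Lemma~\ref{lem:count} and Theorem~\ref{thm:worst}}\label{app:worst}

\begin{proof}[of Lemma~\ref{lem:count}]
Fix one certificate for each of the $z$ chains. Let $V$ be the set of players who vote in at least two of them. Observers relay these certificates, so every member of $V$ is convicted, and $V\subseteq K\cup T$.

Put $d=n-t-|V|$. Each certificate has at least $d$ voters outside $V$, and these $z$ sets of voters are disjoint. Hence $zd\le n-|V|=t+d$, so $d\le\lfloor t/(z-1)\rfloor$. That is,
\begin{equation}\label{eq:V}
|K\cup T|\ \ge\ |V|\ \ge\ n-t-\Big\lfloor\frac{t}{z-1}\Big\rfloor .
\end{equation}
Thus $|V\cap K|\ge|V|-t\ge\kappa(z)\ge n-3t$.

Now consider an execution with $\zeta\ge2$ branches, and apply~\eqref{eq:V} with $z=\zeta$. There are three cases.
\begin{itemize}
\item If $h>t$, then $|K\cup T|\le n-h$ gives $t/(\zeta-1)\ge h-t$. So $\zeta\le1+\lfloor t/(h-t)\rfloor$.
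\item If $h\le t$ and $|K\cup T|<n-t$, then $t/(\zeta-1)\ge1$. So $\zeta\le t+1$.
\item If $h\le t$ and $|K\cup T|\ge n-t$, there are at most $t+M$ observers. By the freezing rule, the chains finalized by one observer are compatible. So $\zeta\le t+M$.
\end{itemize}
In each case $\zeta\le\zeta^*$. \qed
\end{proof}

\begin{lemma}\label{lem:base}
If $K$ follows \protocol, then almost surely no conflicting payments are finalized and $u_K=0$.
\end{lemma}
\begin{proof}
Only $T$ deviates, so $\zeta=1$ by immunity. Hence no conflicting payments are finalized, and the gains and the bribe vanish. No member of $K$ is convicted. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:worst}]
By Lemma~\ref{lem:base}, it is enough to prove the claims about single executions. Let $J$ be the number of convicted members of $K$. If $\zeta=1$, then $u_K=-sJ\le0$.

Let $\zeta\ge2$. By Lemma~\ref{lem:count}, $\zeta\le\zeta^*$ and $J\ge\kappa(\zeta)\ge1$. A player with $g_i>0$ has conflicting payments in finalized chains. Their certificates were relayed, so that player is convicted. Therefore
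\[
u_K\le(\zeta-1)(J\ell+\beta)-Js
\le J\Big((\zeta-1)\Big(\ell+\frac{\beta}{\kappa(\zeta)}\Big)-s\Big)\le J(s^*-s).
\]
This is at most $0$, and it is negative if $s>s^*$. Finally, an unconvicted player has $g_i+x_i=0$, and a convicted one has $g_i+x_i\le(\zeta^*-1)\ell-s\le0$. \qed
\end{proof}

\section{Proofs of Theorem~\ref{thm:random} and Corollary~\ref{cor:random}}\label{app:random}

An \emph{alarm} is a random slot $\omega$, possibly $\infty$, with two properties. The event $\omega=r$ is determined by the execution before slot $r$. If $\omega<\infty$, then at the beginning of slot $\omega$ there are certificates for two incompatible chains, each held by some observer. For an alarm $\omega$, put
\[
Y_\omega=\sum_{r\ge\omega}Z_r\prod_{v=\omega}^{r+R-1}\ind{Z_v\ge2},\qquad\text{with }Y_\omega=0\text{ if }\omega=\infty .
\]

\begin{lemma}\label{lem:alarm}
Let $\omega$ be an alarm. There is a set of at most $Y_\omega$ finalized chains such that every chain finalized with start at least $\omega$ is a prefix of one of them. Moreover, $\E[Y_\omega]\le\theta_R\,\Prob(\omega<\infty)$.
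\end{lemma}

\begin{proof}
The two incompatible certificates were broadcast before slot $\omega$. If $Z_v=1$ for some $v\ge\omega$, then every observer holds both by the end of slot $v$ and is frozen. So a finalization with start $r\ge\omega$ requires $Z_v\ge2$ for all $v$ from $\omega$ to $r+R-1$.

Consider two finalizations with the same start $r$, by observers that share a sector in slot $r$. Each observer has the certificate of the other by the end of slot $r$, and neither is frozen then. So the two chains are compatible. Taking the longest such chain in each sector, we cover all finalizations with start $r$ by at most $Z_r$ chains. Summing over $r$ proves the first claim.

For the second claim, condition on the execution before slot $\omega<\infty$. The term $r=\omega+j$ of $Y_\omega$ is a product over $j+R$ consecutive slots. One factor is $Z_r\ind{Z_r\ge2}$, and the other $j+R-1$ are indicators $\ind{Z_v\ge2}$. Taking conditional expectations from the last slot to the first bounds its mean by $\nu\gamma^{j+R-1}$. The sum over $j\ge0$ is $\theta_R$. \qed
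\end{proof}

\begin{proof}[of Theorem~\ref{thm:random}]
Fix any strategies of $K$ and of the adversary, and let $J$ be the number of convicted members of $K$. By Lemma~\ref{lem:base}, we must show that $\E[u_K]\le0$.

\emph{Gains.} For $i\in K$, let $\omega_i$ be the first slot at whose beginning the certificates held by observers, taken together, contain conflicting payments of $i$. Two valid chains with conflicting payments are incompatible, so $\omega_i$ is an alarm. The chains finalized with start before $\omega_i$ give $i$ no gain. By Lemma~\ref{lem:alarm}, adding at most $Y_{\omega_i}$ finalized chains to them accounts for every finalized payment. So~\eqref{eq:liq} gives $g_i\le\ell\,Y_{\omega_i}$. Since $\omega_i<\infty$ implies that $i$ is convicted,
\[
\sum_{i\in K}\E[g_i]\le\theta_R\,\ell\sum_{i\in K}\Prob(\omega_i<\infty)\le\theta_R\,\ell\,\E[J].
\]

\emph{Bribe.} Let $\omega$ be the first slot at whose beginning the observers, taken together, hold certificates for incompatible chains. The chains finalized with start before $\omega$ are pairwise compatible, so $\zeta\le1+Y_\omega$. By Lemma~\ref{lem:count}, $\omega<\infty$ implies $J\ge n-3t$. Hence
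\[
\E[B]\le\theta_R\,\beta\,\Prob(\omega<\infty)\le\theta_R\,\frac{\beta}{n-3t}\,\E[J].
\]

Adding these bounds and subtracting the fines gives
\[
\E[u_K]\le\Big(\theta_R\Big(\ell+\frac{\beta}{n-3t}\Big)-s\Big)\E[J]\le0,
\]
as required. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:random}]
We have $\ell+\beta/(n-3t)\le(t+1)\ell$. One may always take $\gamma=1-(1-p)^m<1$ and $\nu=mp$. Then $(t+1)\theta_R\le\eta$ for some $R=O_{m,p}(1+\log(n/\eta))$.

Now let $mp<3/e$. Since $X_r\ind{X_r\ge2}\le X_r(X_r-1)$ and $\E[X_r(X_r-1)]\le(mp)^2$, one may take $\nu=(mp)^2$ and $\gamma=\nu/2<9/(2e^2)<0.61$. Then $\theta_R=2\gamma^R/(1-\gamma)<6\cdot0.61^R$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix an admissible protocol and $s<s^*$. In this appendix, $\zeta$ denotes a value that attains the maximum in~\eqref{eq:sstar}. Put $d=\lfloor t/(\zeta-1)\rfloor$, $\kappa=\kappa(\zeta)=n-2t-d$ and $L=\kappa\ell+\beta$. Then $L>0$ and
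\begin{equation}\label{eq:gap}
(\zeta-1)L-\kappa s=\kappa(s^*-s)\ge s^*-s .
\end{equation}

\begin{lemma}\label{lem:groups}
There are a coalition with $|K|=\kappa$ and $|T|=t$, and disjoint nonempty sets $G_1,\dots,G_\zeta$ of observers, such that each set $K\cup T\cup G_a$ contains at least $n-t$ players.
\end{lemma}

\begin{proof}
The inequality $\kappa\le k$ is equivalent to $d\ge h-t$. This is trivial if $h\le t$, and otherwise follows from $\zeta-1\le t/(h-t)$. So the coalition exists. It has $n-t-d$ members and leaves out $t+d$ players.

If $d\ge1$, then $\zeta d\le t+d$, and we take $\zeta$ disjoint groups of $d$ players. If $d=0$, then $t+2\le\zeta\le\zeta^*$, which forces $\zeta^*=t+M$. There are then $t+M\ge\zeta$ observers, and we take $\zeta$ singletons. \qed
\end{proof}

Fix an observer $o_a\in G_a$ for each $a$. We regard its merchant as part of $G_a$ when delivering messages. Fix also a large integer $Q$ and durations $D_1,\dots,D_Q$, which are chosen below.

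\mypar{Puppets}
At time $0$ the adversary expects, on the private channel, the initial private states of the members of $K$. It runs one \emph{puppet} for each member of $K\cup T$. A puppet executes the protocol from the true state, for a member of $T$, or from the state received, for a member of $K$. A missing or malformed state gives a silent puppet. The puppets also operate, according to the protocol, the accounts with the adversary's $\beta$ coins. Together with the coins of $K$, this makes $L$ coins. All messages sent by the real members of $K$ are held until GST.

\mypar{Rehearsals}
A \emph{rehearsal with $G_a$ in stage $j$} lasts for time $D_j$. The adversary promptly delivers all pending and new messages among the puppets and $G_a$, and no other message. The puppets first \emph{sell} the $L$ coins to the merchant of $o_a$. When $o_a$ and all puppets have finalized the sale, the puppets buy the coins back into their original accounts. The rehearsal \emph{passes} if, by its end, $o_a$ and all puppets have finalized both trades. Otherwise it \emph{fails}.

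\mypar{The adversary $\tau$}
It secretly draws $I$ uniformly from $\{1,\dots,Q\}$. In each stage $j<I$ it rehearses with a group chosen uniformly and independently. If a rehearsal fails, it gives up: GST occurs at once, the puppets of $K$ stop, and those of $T$ follow the protocol forever.

If the first $I-1$ rehearsals pass, it \emph{launches} the attack. It makes $\zeta$ copies of the puppets and of their pending messages. For time $D_I$, and for all $a$ simultaneously, copy $a$ interacts with $G_a$ exactly as in a rehearsal, except that it does not buy back. Then GST occurs.

The attack \emph{succeeds} if every $o_a$ has finalized its sale. In that case each of the $L$ holdings has been paid to $\zeta$ different merchants, so there are at least $\zeta$ branches, and the adversary pays $B=(\zeta-1)\beta$. In all other cases $B=0$.

\begin{lemma}\label{lem:true}
The durations can be chosen so that, if $K$ sends its true states, the attack is launched and succeeds with probability at least $1-\zeta/Q$.
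\end{lemma}

\begin{proof}
Suppose that $D_1,\dots,D_{j-1}$ are fixed. For a given $a$, run $j-1$ random rehearsals and, if they pass, let a rehearsal with $G_a$ go on forever. The puppets run the protocol from true states, so we may view them as the players themselves. This is then an execution in which the puppets and $G_a$ are correct, GST is the beginning of stage $j$, and all other parties are cut off. By Lemma~\ref{lem:groups}, at least $n-t$ players are correct.

As the earlier rehearsals passed, the puppets have seen their holdings finalized and have not tried to spend them. By immunity, the sale and then the repurchase complete in finite time almost surely. So we can choose $D_j$ such that, for each $a$,
\[
\Prob(\text{rehearsals }1,\dots,j-1\text{ pass and a rehearsal with }G_a\text{ in stage }j\text{ fails})\le Q^{-2}.
\]

During the attack, copy $a$ and $G_a$ receive nothing from the other copies or groups. Until the sale is complete, they therefore evolve with the same law as in a rehearsal. Conditionally on the past,
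\begin{equation}\label{eq:marginal}
\Prob(o_a\text{ does not finalize its sale in the attack})\le\Prob(\text{a rehearsal with }G_a\text{ fails}).
\end{equation}
A union bound over at most $Q-1$ rehearsals and $\zeta$ copies bounds the probability of not succeeding by $(Q-1+\zeta)/Q^2\le\zeta/Q$. \qed
\end{proof}

\begin{lemma}\label{lem:audit}
For every strategy of $K$, the probability that the attack is launched and does not succeed is at most $\zeta/Q$.
\end{lemma}

\begin{proof}
Before GST, $K$ influences the puppets and the observers only through the states it sends at time $0$. These are independent of $I$ and of the choices of groups. Consider the experiment that starts from these states and performs up to $Q$ random rehearsals, with no attack. Let $f_j$ be the probability that rehearsal $j$ is the first to fail, so that $\sum_jf_j\le1$.

The group of stage $j$ is uniform and independent of the past. Hence
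\[
\sum_{a=1}^{\zeta}\Prob(\text{rehearsals }1,\dots,j-1\text{ pass and one with }G_a\text{ in stage }j\text{ fails})=\zeta f_j .
\]
Inequality~\eqref{eq:marginal} holds whatever states were sent. Given $I=j$, the attack is therefore launched without succeeding with probability at most $\zeta f_j$. Averaging over $j$ gives at most $\zeta/Q$. \qed
\end{proof}

\begin{lemma}\label{lem:reward}
For every strategy of $K$, almost surely $\sum_{i\in K}x_i\le ts$. If the attack is not launched, then almost surely $\sum_{i\in K}x_i\le0$.
\end{lemma}

\begin{proof}
No minting and fairness give $\sum_{i\in K}x_i\le-\sum_{i\in T}x_i\le ts$.

For the second claim, consider the coalition $(K,\emptyset)$ with the same strategy of $K$ and the following adversary $\tau'$. It runs the puppets of $K$ and schedules messages as $\tau$ does. The members of $T$ are now honest and take the place of their puppets, and $\tau'$ asks them to make the same payments. If stage $I$ is reached, $\tau'$ lets GST occur and does not attack.

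Run $\tau$ and $\tau'$ with the same randomness. Whenever $\tau$ does not launch the attack, the puppets of $T$ follow the protocol throughout. The two transcripts are then identical, and so are the settlements. Under $\tau'$, fairness gives $x_i\ge0$ for all $i\notin K$, and no minting gives $\sum_{i\in K}x_i\le0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\sigma_K$ be any strategy under which, against $\tau$, almost surely no conflicting payments are finalized. Then the attack almost surely does not succeed, and the gains and the bribe are zero. By Lemma~\ref{lem:audit}, the attack is launched with probability at most $\zeta/Q$. By Lemma~\ref{lem:reward},
\[
U_K(\sigma_K,\tau)\le ts\,\zeta/Q .
\]

Let $\phi_K$ send the true states and do nothing else. At most $\ell$ holdings of any player are then spent more than once, so~\eqref{eq:liq} is respected. When the attack succeeds, the gains of $K$ and the bribe add up to $(\zeta-1)L$. In every case $K$ loses at most $\kappa s$. By Lemma~\ref{lem:true},
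\[
U_K(\phi_K,\tau)\ge(1-\zeta/Q)(\zeta-1)L-\kappa s .
\]

With~\eqref{eq:gap}, these bounds give
\[
U_K(\phi_K,\tau)-U_K(\sigma_K,\tau)\ \ge\ s^*-s-\frac{\zeta}{Q}\big((\zeta-1)L+ts\big).
\]
For $Q$ large enough, independently of $\sigma_K$, the right-hand side exceeds $\epsilon$. So no $\sigma_K$ satisfies Definition~\ref{def:rob} against $\tau$. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:closed}}\label{app:closed}

Put $A=n-2t\ge t+1$ and $j=\zeta-1$. The term $j\ell$ is nondecreasing in $j$, so it is enough to show that $j/(A-\lfloor t/j\rfloor)$ is nondecreasing for $j\ge2$.

Let $q=\lfloor t/j\rfloor$ and $q'=\lfloor t/(j+1)\rfloor$. The inequality $j/(A-q)\le(j+1)/(A-q')$ is equivalent to $jq+(q-jq')\le A$. We have $jq\le t\le A-1$. Since $j+1\le j^2$, we also have $t\le(j+1)q'+j\le j^2q'+j$, and so $q-jq'\le1$. Adding the two bounds proves the inequality. \qed

\end{document}
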